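\documentclass{article}
\usepackage{amsmath,amssymb,bm,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\def\a{{\bf a}}\def\c{{\bf c}}\def\e{{\bf e}}\def\p{{\bf p}}\def\q{{\bf q}}
\def\r{{\bf r}}\def\u{{\bf u}}\def\v{{\bf v}}\def\w{{\bf w}}\def\x{{\bf x}}
\def\y{{\bf y}}\def\z{{\bf z}}\def\A{{\bf A}}\def\B{{\bf B}}\def\I{{\bf I}}
\def\0{{\bf 0}}
\def\LM{{\mathcal L}}\def\XM{{\mathcal X}}\def\CM{{\mathcal C}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}
\def\bbeta{{\bm\beta}}\def\blambda{{\bm\lambda}}\def\bdelta{{\bm\delta}}\def\bxi{{\bm\xi}}
\def\eps{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\EB}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Scalable Stochastic ADMM with Optimal Complexity for KKT Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
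\maketitle

\begin{abstract}
The scalable stochastic ADMM of Zhao, Li and Zhou solves linearly constrained convex problems with $n$ samples without storing past gradients. Its guarantee, like those of its faster successors, bounds the objective error and the constraint violation, but not the dual residual on which ADMM is stopped. We propose re-anchored stochastic ADMM (REAS-ADMM), which controls all KKT residuals with the same order of memory. For $\nu$-smooth losses and an initial duality gap $\Delta$, it reaches dual residual $\eps_1$ and primal residual $\eps_2$ with $O(n+\sqrt{n\nu\Delta}/\eps_1)$ sample gradients and $O(1+\|\A\|\Delta/(\eps_1\eps_2))$ ADMM steps, in expectation. Both counts are optimal among randomized algorithms, up to absolute constants. To our knowledge, the first removes the logarithmic losses of earlier bounds even for unconstrained finite sums. Given primal and dual radii $D$ and $\gamma$ instead, the method attains objective error $\eps$ together with residuals $\eps/D$ and $\eps/\gamma$, using $O(n\log\log n+\sqrt{n\nu D^2/\eps})$ sample gradients and $O(1+\|\A\|D\gamma/\eps)$ ADMM steps.
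\end{abstract}

\section{Introduction}
Many regularized learning problems have the form
\begin{align}\label{eq:problem}
\min_{\x\in\XM,\,\y}~P(\x,\y)=f(\x)+g(\y)\qquad s.t.\quad \A\x+\B\y=\c,
\end{align}
where $f=\frac1n\sum_{i=1}^nf_i$ averages smooth convex losses, $g$ is convex, $\XM\subseteq\RB^p$ is convex, $\A\in\RB^{l\times p}$, $\B\in\RB^{l\times q}$ and $\c\in\RB^l$. The alternating direction method of multipliers (ADMM)~\cite{boyd} handles $f$ and $g$ in separate steps. Its stochastic versions~\cite{ouyang,zhong} avoid reading all $n$ samples at every step.

Zhao, Li and Zhou~\cite{scas} introduced SCAS-ADMM, which needs no table of past gradients. Their main theorem assumes a bounded $\XM$ and shows that, after $T$ outer iterations,
\begin{align}\label{eq:old}
\EB\big[P(\x,\y)-P(\x_*,\y_*)+\gamma\|\A\x+\B\y-\c\|\big]
\end{align}
is $O(1/T)$. The $t$th inner loop has length of order $t^{2\delta}$ with $\delta>1$, so accuracy $\eps$ costs on the order of $n/\eps+\eps^{-(1+2\delta)}$ sample gradients. Later methods use inner loops of fixed length~\cite{zheng} and add momentum~\cite{liu,fang}. For conic constraints with a Slater point, Lu and Xiao~\cite{lu} need $O(n\log n+\sqrt{n/\eps})$ sample gradients. Without linear constraints, $O(n\log\log n+\sqrt{n/\eps})$ suffice~\cite{vrada} and $\Omega(n+\sqrt{n/\eps})$ are necessary~\cite{ws}.

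These results concern objective values. The quantity~(\ref{eq:old}) involves the unknown optimal value, and says nothing about the multiplier. ADMM is normally stopped when its Karush--Kuhn--Tucker (KKT) residuals are small~\cite{boyd}, and this is a stronger requirement. Already without constraints, a gradient of norm $\eps$ at a bounded point gives objective error $O(\eps)$, whereas objective error $\eps$ only gives a gradient of norm $O(\sqrt\eps)$.

Less is known about residuals. Lin and Xu~\cite{linxu} obtain an $\eps$-KKT point from $\tilde O(1/\sqrt\eps)$ full gradients, and variance-reduced Halpern iteration~\cite{cai} needs $\tilde O(n+\sqrt n/\eps)$ sample evaluations. Here $\tilde O$ hides logarithmic factors. For unconstrained convex finite sums, Zhou, Tian, So and Cheng~\cite{zhou} make the gradient small at the accelerated rate, again up to logarithmic factors. Such factors can be removed for a single function~\cite{kim,loz}. However, the method of~\cite{loz} has logarithmically many stages, and a standard finite-sum solver reads the whole data set in each of them.

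We propose \underline{re}-\underline{a}nchored \underline{s}tochastic ADMM (REAS-ADMM), and prove the following.
\begin{itemize}
\item In the setting of~\cite{scas}, with $\XM$ allowed to be unbounded, REAS-ADMM makes both~(\ref{eq:old}) and the KKT residuals $O(\eps)$. It uses $O(n\log\log n+\sqrt{n/\eps})$ sample gradients and $O(1/\eps)$ ADMM steps (Theorem~\ref{thm:dist}). Thus the stronger guarantee costs no more sample gradients, in order, than~\cite{vrada} spends on the objective value of an unconstrained problem.
\item If only the initial duality gap is bounded, the method needs no domain bound, and no solution or multiplier has to exist. Its two costs then contain no logarithm (Theorem~\ref{thm:gap}), and both are optimal up to absolute constants (Theorem~\ref{thm:lower}).
\item Apart from the problem data, the method stores $O(p+q+l)$ numbers.
\end{itemize}

\section{Background}
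\subsection{Convex and Smooth Functions}
Norms are Euclidean for vectors and spectral for matrices, and logarithms have base $2$. For a random vector or number $Z$, put $\rms{Z}=(\EB\|Z\|^2)^{1/2}$. We write $\pi_\XM$ for the projection onto $\XM$ and $N_\XM$ for its normal cone. A function is $L$-smooth if its gradient is $L$-Lipschitz.

Let $\phi=\frac1m\sum_{i=1}^m\phi^i$, with each $\phi^i$ convex and $L$-smooth on $\RB^p$, and let $V_\phi(\x,\x')=\phi(\x)-\phi(\x')-\nabla\phi(\x')^T(\x-\x')$. Averaging a standard inequality~\cite[Theorem 2.1.5]{nesterov} gives
\begin{align}\label{eq:coco}
d_\phi(\x,\x')^2:=\frac1m\sum_{i=1}^m\|\nabla\phi^i(\x)-\nabla\phi^i(\x')\|^2\le2LV_\phi(\x,\x').
\end{align}
Note that $d_\phi$ is symmetric and obeys the triangle inequality.

\subsection{ADMM}
The augmented Lagrangian of~(\ref{eq:problem}) is
\[
L_\rho(\x,\y,\bbeta)=P(\x,\y)+\bbeta^T(\A\x+\B\y-\c)+\frac\rho2\|\A\x+\B\y-\c\|^2 .
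\]
A \emph{$\y$-update} minimizes $L_\rho(\x,\cdot,\bbeta)$ for given $\x$, $\bbeta$ and $\rho>0$. An \emph{ADMM step} is one $\y$-update together with $O(1)$ products by $\A$, $\A^T$ and $\B$. A \emph{sample gradient} is one evaluation of some $\nabla f_i$. We will use the function
\[
\psi[\bbeta,\rho](\x)=\min_\y L_\rho(\x,\y,\bbeta)-f(\x).
\]
It is convex and $\rho\|\A\|^2$-smooth, and one ADMM step yields its gradient (Lemma~\ref{lem:psi}).

Call $(\x,\y,\bbeta)$ \emph{admissible} if $\x\in\XM$ and $-\B^T\bbeta\in\partial g(\y)$. Its dual and primal residuals are
\[
R_1=\dist\big(\0,\nabla f(\x)+\A^T\bbeta+N_\XM(\x)\big),\qquad R_2=\|\A\x+\B\y-\c\| .
\]
The KKT points are the admissible triples with $R_1=R_2=0$. For an admissible triple and a feasible $(\x_*,\y_*)$, adding the subgradient inequalities of $f$ and $g$ gives
\begin{align}\label{eq:kktgap}
P(\x,\y)-P(\x_*,\y_*)\le R_1\|\x-\x_*\|+R_2\|\bbeta\| .
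\end{align}

\section{Re-anchored Stochastic ADMM}
Throughout, each $f_i$ is convex and $\nu$-smooth on $\RB^p$, $g$ is proper, closed and convex, and $\XM$ is nonempty, closed and convex. As in any ADMM, the minimum in a $\y$-update is assumed to be attained. All proofs are in the Appendix.

\subsection{General Convex Problems}
\subsubsection{Algorithm}
The method runs in stages. Stage $t$ starts from a point $\x_t$ and an estimate $\z_t$ of $\nabla f(\x_t)$. It approximately minimizes over $\XM$ the function
\begin{align}\label{eq:Phi}
\Phi_t(\x)=\underbrace{f(\x)+\e_t^T\x}_{\phi_1(\x)}+\underbrace{\psi_t(\x)}_{\phi_2(\x)}+\frac{\sigma_t}2\|\x-\a_t\|^2,\qquad \e_t=\z_t-\nabla f(\x_t).
\end{align}
Here $\psi_t=\psi[\bbeta_t,\rho_t]$ up to some stage $J$, and $\psi_t$ is linear afterwards. The design has three parts.

First, each stage doubles $\sigma_t$, \emph{halves} the penalty $\rho_t$, and takes half of the usual multiplier step. This is recursive regularization~\cite{az,foster,loz} applied to both the primal and the dual variable, as in~\cite{chenluo} for smooth minimax problems.

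Second, once $\sigma_t$ is of order $\nu/n$, no further full gradient is computed. Instead $\z_t$ is updated by sampled differences, as in SARAH and SPIDER~\cite{sarah,spider}. Sampled reference gradients also appear in~\cite{frostig,snvrg}. We never correct the error $\e_t$. It becomes part of the function being minimized, whose gradient $\nabla\phi_1(\x_t)=\z_t$ is then known exactly. This adds only $\|\e_T\|$ to the final residual, and all these stages together cost $O(n)$ sample gradients.

Third, the inner loop refreshes the reference points of $\phi_1$ and $\phi_2$ on two different schedules, but takes both from one running average. This separates the two costs, which is also the purpose of gradient sliding~\cite{sliding}. Each function is handled by the SVRG estimator~\cite{svrg}, with the momentum of~\cite{katyusha,mig} and the schedule of~\cite{vrada}.

\paragraph{Sampling.} For $\phi=\frac1m\sum_i\phi^i$, a \emph{sample} is $\nabla\phi^i(\x)-\nabla\phi^i(\x')$ with $i$ uniform. If $b\ge1$, let $\Est_\phi(\x,\x';b)$ be the mean of $\lceil b\rceil$ independent samples. If $0\le b<1$, let it be one sample divided by $b$ with probability $b$, and $\0$ otherwise. For $b>0$, the estimator has mean $\nabla\phi(\x)-\nabla\phi(\x')$ and variance at most $d_\phi(\x,\x')^2/b$, and uses at most $2b$ samples on average. We use $b=0$ only for affine $\phi$. Every call draws fresh randomness.

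\paragraph{Schedules.} The function $\phi_1$ has $n_1=n$ components $f_i(\x)+\e_t^T\x$, with smoothness $L_1=\nu$. The unknown $\e_t$ cancels in every sample. The function $\phi_2$ has $n_2=1$ component, with $L_2=\rho_t\|\A\|^2$ for $t\le J$ and $L_2=0$ for $t>J$.

The inner loop runs over a time range $[S_0,S_1]$. For $j=1,2$, partition this range into consecutive \emph{$j$-intervals} $[\theta,\theta')$ by the rule
\[
\theta'=\min\{S_1,\ \theta+\sqrt{n_j\theta/L_j}\}\ \text{ if }\theta>0,\qquad \theta'=\min\{S_1,\ 1/L_j\}\ \text{ if }\theta=0 .
\]
If $L_j=0$, use a single interval. For a step of length $\eta$ inside the $j$-interval $[\theta,\theta')$, put
\[
\tau_j=\frac{\theta'-\theta}{\theta'},\qquad
b_j=\begin{cases}2\eta L_j(\theta'-\theta)/\theta&\text{if }\theta>0,\\ 4\eta L_j&\text{if }\theta=0.\end{cases}
\]
The steps are obtained by cutting each piece of the common refinement of the two partitions into the fewest equal parts with $\eta(L_1\tau_1+L_2\tau_2)\le\frac12$.

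Algorithm~\ref{alg:inner} is the inner loop and Algorithm~\ref{alg:outer} is the whole method. For general convex problems we set $\mu=0$.

\begin{algorithm}[htb]
\caption{$\mathrm{Inner}(\Phi_t,\x,S_0,S_1)$}\label{alg:inner}
\small
\begin{algorithmic}
\STATE {\bfseries Initialize:} $\w=\u=\x$;
\FOR{each step $[s,s+\eta)$, in increasing order}
\FOR{$j=1,2$}
\STATE If a $j$-interval starts at $s$, set $\tilde\u_j=\u$ and store $\nabla\phi_j(\tilde\u_j)$;
\STATE $\q_j=(1-\tau_j)\tilde\u_j+\tau_j\w$;\quad $\v_j=\nabla\phi_j(\tilde\u_j)+\Est_{\phi_j}(\q_j,\tilde\u_j;b_j)$;
\ENDFOR
\STATE $\w\leftarrow\pi_\XM\big((\w-\eta(\v_1+\v_2)+\eta\sigma_t\a_t)/(1+\eta\sigma_t)\big)$;
\STATE $\u\leftarrow(s\u+\eta\w)/(s+\eta)$;
\ENDFOR
\STATE {\bfseries Output:} $\u$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{REAS-ADMM}\label{alg:outer}
\small
\begin{algorithmic}
\STATE {\bfseries Input:} $\x_0\in\XM$, $\a_0$, $\bbeta_0$, $\sigma_0>0$, $\rho_0>0$, $\mu\ge0$;
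\STATE $\sigma_t=2^t\sigma_0$, $\rho_t=2^{-t}\rho_0$, $\mu_t=\mu+\sigma_t$ for all $t$;
\STATE $J=\min\{t\ge0:2\rho_t\|\A\|^2\le\mu_t\}$;\quad $T=\min\{t>J:\sigma_t\ge\nu\}$;
\STATE $\z_0=\nabla f(\x_0)$;\quad $\psi_0=\psi[\bbeta_0,\rho_0]$;
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE $\x_{t+1}=\mathrm{Inner}(\Phi_t,\x_t,1/\mu_t,128/\mu_t)$, using $\nabla\phi_1(\x_t)=\z_t$;
\STATE If $t\le J$: $\y_{t+1}\in\arg\min_\y L_{\rho_t}(\x_{t+1},\y,\bbeta_t)$ and $\r_{t+1}=\A\x_{t+1}+\B\y_{t+1}-\c$;
\STATE If $t<J$: $\bbeta_{t+1}=\bbeta_t+\frac{\rho_t}2\r_{t+1}$ and $\psi_{t+1}=\psi[\bbeta_{t+1},\rho_{t+1}]$;
\STATE If $t=J$: $\hat\y=\y_{t+1}$, $\hat\bbeta=\bbeta_t+\rho_t\r_{t+1}$, and $\psi_{t'}(\x)=\hat\bbeta^T\A\x$ for all $t'>J$;
\STATE $\a_{t+1}=(\a_t+\x_{t+1})/2$;
\STATE If $n\sigma_t<127^2\nu$ (a \emph{long} stage): $\z_{t+1}=\nabla f(\x_{t+1})$;
\STATE Otherwise (a \emph{short} stage): $\z_{t+1}=\z_t+\Est_f(\x_{t+1},\x_t;64\nu/\sigma_t)$;
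\ENDFOR
\STATE $\hat\x=\pi_\XM\big(\x_T-[\z_T+\A^T\hat\bbeta+\sigma_T(\x_T-\a_T)]/(2\sigma_T)\big)$;
\STATE {\bfseries Output:} $(\hat\x,\hat\y,\hat\bbeta)$
\end{algorithmic}
\end{algorithm}

The method never needs $\e_t$. The long stages come first and have $\e_t=\0$. A short stage has only one $1$-interval (Lemma~\ref{lem:cost}), so its only reference gradient for $\phi_1$ is $\z_t$. At any time, only a constant number of vectors are stored.

\subsubsection{Convergence Analysis}
The first theorem strengthens the main theorem of~\cite{scas}. All constants hidden in $O(\cdot)$ are absolute.

\begin{theorem}\label{thm:dist}
Let $(\x_*,\y_*,\bbeta_*)$ be a KKT point of~(\ref{eq:problem}), let $\a_0\in\XM$, and let $\eps,D,\gamma>0$ satisfy $\|\a_0-\x_*\|\le D$ and $\|\bbeta_*\|\le\gamma$. Put $\eps'=\eps/352$, $\sigma_0=\eps'/D^2$, $\rho_0=\gamma^2/\eps'$ and $\bbeta_0=\0$. Run Algorithm~\ref{alg:outer} from $\x_0=\mathrm{Inner}(\Phi_0,\a_0,0,3/\sigma_0)$, where $\e_0=\0$. The output is admissible and satisfies
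\begin{gather*}
\rms{R_1}\le\eps/D,\qquad\rms{R_2}\le\eps/\gamma,\\
\EB\big[P(\hat\x,\hat\y)-P(\x_*,\y_*)+\gamma\|\A\hat\x+\B\hat\y-\c\|\big]\le\eps .
\end{gather*}
The expected numbers of sample gradients and of ADMM steps are, respectively,
\[
O\Big(n\log\log(4n)+\sqrt{n\nu D^2/\eps}\Big)\qquad\text{and}\qquad O\big(1+\|\A\|D\gamma/\eps\big).
\]
\end{theorem}

The $\log\log$ term comes only from computing $\x_0$. It disappears when the problem is described by its initial duality gap.

\begin{theorem}\label{thm:gap}
Let $(\x_0,\y_0)$ be feasible, and let $\bbeta_0$ and $\Delta>0$ satisfy
\[
P(\x_0,\y_0)-\inf_{\x\in\XM,\,\y}L_0(\x,\y,\bbeta_0)\le\Delta .
\]
Given $\eps_1,\eps_2>0$, run Algorithm~\ref{alg:outer} with $\a_0=\x_0$, $\sigma_0=\eps_1^2/(64\Delta)$ and $\rho_0=64\Delta/\eps_2^2$. The output is admissible, with $\rms{R_1}\le\eps_1$ and $\rms{R_2}\le\eps_2$. The expected numbers of sample gradients and of ADMM steps are, respectively,
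\[
O\Big(n+\frac{\sqrt{n\nu\Delta}}{\eps_1}\Big)\qquad\text{and}\qquad O\Big(1+\frac{\|\A\|\Delta}{\eps_1\eps_2}\Big).
\]
\end{theorem}

The first bound does not involve $\A$ or $\eps_2$. As an example, consider the logistic graph-guided fused lasso studied in~\cite{scas}. There $f,g\ge0$ and the constraint is $\A\x=\y$. The zero triple therefore satisfies the hypothesis with $\Delta=f(\0)=\ln2$, for every data set.

In both theorems, the number of projections is at most a constant times the sum of the two bounds. The proofs bound $R_1$ through an explicit vector of $N_\XM(\hat\x)$, so one extra pass checks the result. By Markov's inequality, both checked residuals are within twice their targets with probability at least $1/2$. Repeating until this happens gives a certified output at the same order of expected cost.

\subsection{Strongly Convex Problems}
\subsubsection{Algorithm}
If $f$ is $\mu$-strongly convex with $\mu>0$, we pass this $\mu$ to Algorithm~\ref{alg:outer}. The individual $f_i$ need only be convex.

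\subsubsection{Convergence Analysis}
\begin{theorem}\label{thm:strong}
Let $f$ be $\mu$-strongly convex, and take the hypotheses and the other parameters from Theorem~\ref{thm:gap}. The output is admissible, with $\rms{R_1}\le\eps_1$ and $\rms{R_2}\le\eps_2$. The expected numbers of sample gradients and of ADMM steps are, respectively,
\[
O\Big(\big(n+\sqrt{n\nu/\mu}\big)\log\big(2+\mu\Delta/\eps_1^2\big)\Big)\qquad\text{and}\qquad O\Big(1+\frac{\|\A\|\sqrt{\Delta/\mu}}{\eps_2}\Big).
\]
\end{theorem}
The logarithm contains $\mu\Delta$, where converting an objective bound by smoothness would give $\nu\Delta$. The bound on ADMM steps does not involve $\eps_1$.

\subsection{Comparison to Related Methods}
Table~\ref{tab} lists the dependence on $n$ and $\eps$ with the other parameters fixed. Its last column counts ADMM steps or products with the constraint Jacobian. The methods of~\cite{lu} and~\cite{cai} also cover problems that ours does not, namely nonlinear conic constraints and monotone inclusions.

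\begin{table}[htb]
\caption{Cost of accuracy $\eps$. A dash marks a method without linear constraints.}\label{tab}
\small
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Method&Criterion&Sample gradients&Constraint operations\\ \hline\hline
\multicolumn{4}{|c|}{Bounded distance to a solution}\\ \hline
SCAS-ADMM~\cite{scas}&objective&$O(n/\eps+\eps^{-(1+2\delta)})$, $\delta>1$&$O(\eps^{-(1+2\delta)})$\\ \hline
ACC-SADMM~\cite{fang}&objective&$O(n/\eps)$&$O(n/\eps)$\\ \hline
Lu and Xiao~\cite{lu}&objective&$O(n\log n+\sqrt{n/\eps})$&$\tilde O(n\eps^{-1/2}+n^{1/4}\eps^{-5/4})$\\ \hline
VRADA~\cite{vrada}&objective&$O(n\log\log n+\sqrt{n/\eps})$&--\\ \hline
Lin and Xu~\cite{linxu}&residual&$\tilde O(n/\sqrt\eps)$&$\tilde O(1/\eps)$\\ \hline
Cai et al.~\cite{cai}&residual&$\tilde O(n+\sqrt n/\eps)$&$\tilde O(n+\sqrt n/\eps)$\\ \hline
Zhou et al.~\cite{zhou}&residual&$\tilde O(n+\sqrt{n/\eps})$&--\\ \hline
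Theorem~\ref{thm:dist}&both&$O(n\log\log n+\sqrt{n/\eps})$&$O(1/\eps)$\\ \hline\hline
\multicolumn{4}{|c|}{Bounded initial gap}\\ \hline
OGM-G~\cite{kim}&residual&$O(n/\eps)$&--\\ \hline
Zhou et al.~\cite{zhou}&residual&$\tilde O(n+\sqrt n/\eps)$&--\\ \hline
Theorems~\ref{thm:gap} and~\ref{thm:lower}&residual&$\Theta(n+\sqrt n/\eps)$&$\Theta(1/\eps^2)$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Lower Bounds}
We allow any randomized algorithm, with unlimited memory and arbitrary query points. Say that it \emph{solves} a class with $N$ queries if, on every instance of every dimension, it makes at most $N$ queries and, with probability at least $3/4$, returns an admissible triple with $R_1\le\eps_1$ and $R_2\le\eps_2$. For the class of Theorem~\ref{thm:dist}, take $\eps_1=\eps/D$ and $\eps_2=\eps/\gamma$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following properties.
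\begin{enumerate}
\item[(a)] Let $n\ge2$. Suppose that a query $(i,\x)$ returns $f_i(\x)$ and $\nabla f_i(\x)$, and that all other data are known. If $\eps_1\le\sqrt{\nu\Delta}$, solving the class of Theorem~\ref{thm:gap} requires $N\ge c(n+\sqrt{n\nu\Delta}/\eps_1)$. If $\eps<\nu D^2$, solving the class of Theorem~\ref{thm:dist} requires $N\ge c(n+\sqrt{n\nu D^2/\eps})$.
\item[(b)] Suppose that a query is a $\y$-update, and that all data except $g$ are known. For each prescribed value of $\|\A\|$, the two classes require $N\ge c\|\A\|\Delta/(\eps_1\eps_2)-1$ and $N\ge c\|\A\|D\gamma/\eps-1$, respectively.
\end{enumerate}
\end{theorem}

These bounds also apply to guarantees in expectation. Suppose that an algorithm has expected cost $N$ and $\rms{R_j}\le\eps_j/4$ for $j=1,2$, and stop it when it would exceed $8N$ queries. By Markov's inequality it fails with probability at most $\frac18+\frac1{16}+\frac1{16}=\frac14$.

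The proof adapts the hidden chains of Woodworth and Srebro~\cite{ws}. Giving the first link a small weight, to control the initial gap, is an idea of Carmon et al.~\cite{carmon}.

\section{Conclusion}
REAS-ADMM keeps the low memory of SCAS-ADMM and strengthens its guarantee to all KKT residuals. Under a bound on the initial duality gap, it is optimal in sample gradients and in ADMM steps at the same time. Under a distance bound, the same holds except for the additive $n\log\log n$ term, which our lower bound does not match. That term is dominated once $\eps\le\nu D^2/(n(\log\log4n)^2)$. The method needs the parameters in the theorems as inputs. We have not optimized the constants or run experiments.

\begin{thebibliography}{99}\small
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 2011.
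\bibitem{ouyang} H. Ouyang, N. He, L. Tran, A. Gray. Stochastic alternating direction method of multipliers. \emph{ICML}, 2013.
\bibitem{zhong} W. Zhong, J. Kwok. Fast stochastic alternating direction method of multipliers. \emph{ICML}, 2014.
\bibitem{scas} S.-Y. Zhao, W.-J. Li, Z.-H. Zhou. Scalable stochastic alternating direction method of multipliers. arXiv:1502.03529.
\bibitem{zheng} S. Zheng, J. Kwok. Stochastic variance-reduced ADMM. arXiv:1604.07070.
\bibitem{liu} Y. Liu, F. Shang, J. Cheng. Accelerated variance reduced stochastic ADMM. arXiv:1707.03190.
\bibitem{fang} C. Fang, F. Cheng, Z. Lin. Faster and non-ergodic $O(1/K)$ stochastic alternating direction method of multipliers. arXiv:1704.06793.
\bibitem{lu} Z. Lu, Y. Xiao. An inexact stochastic variance-reduced gradient method for constrained convex finite-sum optimization. arXiv:2611.23221.
\bibitem{vrada} C. Song, Y. Jiang, Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281.
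\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\bibitem{linxu} Q. Lin, Y. Xu. Inexact accelerated proximal gradient method with line search and reduced complexity for affine-constrained and bilinear saddle-point structured convex problems. arXiv:2201.01169.
\bibitem{cai} X. Cai, A. Alacaoglu, J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. \emph{ICLR}, 2024.
\bibitem{zhou} K. Zhou, L. Tian, A. M.-C. So, J. Cheng. Practical schemes for finding near-stationary points of convex finite-sums. \emph{AISTATS}, 2022.
\bibitem{kim} D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.}, 2021.
\bibitem{loz} G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
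\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{az} Z. Allen-Zhu. How to make the gradients small stochastically. \emph{NeurIPS}, 2018.
\bibitem{foster} D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem{chenluo} L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 2024.
\bibitem{sarah} L. Nguyen et al. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{frostig} R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
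\bibitem{snvrg} D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem{sliding} G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905.
\bibitem{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.
\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.
\bibitem{mig} K. Zhou, F. Shang, J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. \emph{ICML}, 2018.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.}, 2021.
\end{thebibliography}

\newpage
\appendix

\section{Notations for Proof}
We treat the general and strongly convex cases together: $f$ is $\mu$-strongly convex with $0\le\mu\le\nu$. Then $\Phi_t$ is $\mu_t$-strongly convex. Let $\x_t^\circ$ be its minimizer over $\XM$, and put
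\[
\Phi_t^\circ=\Phi_t(\x_t^\circ),\qquad \Gamma_t(\x)=\Phi_t(\x)-\Phi_t^\circ,\qquad G_t=\EB\,\Gamma_t(\x_t),\qquad\bdelta_t=\e_{t+1}-\e_t .
\]
For $t\le J$, let
\[
\LM_t(\x,\y)=L_{\rho_t}(\x,\y,\bbeta_t)+\e_t^T\x+\frac{\sigma_t}2\|\x-\a_t\|^2,
\]
so that $\Phi_t(\x)=\min_\y\LM_t(\x,\y)$. Let $\r_t^\circ$ be the value of $\A\x+\B\y-\c$ at $\x=\x_t^\circ$ and a minimizing $\y$. Let $\r_0$ be the corresponding vector for $\LM_0$ at $\x=\x_0$. Finally, put $\x_{T+1}=\hat\x$.

\section{Lemmas for the Proof of Theorems~\ref{thm:dist}--\ref{thm:strong}}

\begin{lemma}\label{lem:psi}
Let $\psi=\psi[\bbeta,\rho]$. Given $(\x,\y)$, put $\r=\A\x+\B\y-\c$ and $\blambda=\bbeta+\rho\r$. Then $\y$ minimizes $L_\rho(\x,\cdot,\bbeta)$ if and only if $-\B^T\blambda\in\partial g(\y)$. In that case, for all $(\x',\y')$ and $\r'=\A\x'+\B\y'-\c$,
\begin{align}\label{eq:psi}
L_\rho(\x',\y',\bbeta)-f(\x')\ge\psi(\x)+\blambda^T\A(\x'-\x)+\frac\rho2\|\r'-\r\|^2 .
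\end{align}
Moreover, $\r$ does not depend on the choice of minimizer, and $\psi$ is convex and $\rho\|\A\|^2$-smooth with $\nabla\psi(\x)=\A^T\blambda$.
\end{lemma}
\begin{proof}
The first claim is the optimality condition in $\y$. We have
\[
\bbeta^T\r'+\tfrac\rho2\|\r'\|^2=\bbeta^T\r+\tfrac\rho2\|\r\|^2+\blambda^T(\r'-\r)+\tfrac\rho2\|\r'-\r\|^2 .
\]
Adding $g(\y')\ge g(\y)-\blambda^T\B(\y'-\y)$ gives~(\ref{eq:psi}), and the case $\x'=\x$ shows that $\r$ is unique. Minimizing~(\ref{eq:psi}) over $\y'$ gives the left inequality below, and the choice $\y'=\y$ in the identity gives the right one:
\[
0\le\psi(\x')-\psi(\x)-\blambda^T\A(\x'-\x)\le\tfrac\rho2\|\A(\x'-\x)\|^2 .
\]
The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:inner}
Fix $\Phi=\Phi_t$ and $\x,\x'\in\XM$. The output $\u\in\XM$ of $\mathrm{Inner}(\Phi,\x,S_0,S_1)$ satisfies
\[
S_1\,\EB[\Phi(\u)-\Phi(\x')]\le
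\begin{cases}S_0[\Phi(\x)-\Phi(\x')]+\frac12\|\x-\x'\|^2&\text{if }S_0>0,\\ \frac32\|\x-\x'\|^2&\text{if }S_0=0.\end{cases}
\]
\end{lemma}
\begin{proof}
Consider a step of length $\eta$ from $\w$ to $\w_+$, and condition on the past. On the current $j$-interval $[\theta,\theta')$, define
\[
F_j(\w')=\frac1{\tau_j}\big[\phi_j((1-\tau_j)\tilde\u_j+\tau_j\w')-(1-\tau_j)\phi_j(\tilde\u_j)\big].
\]
This function is convex and $L_j\tau_j$-smooth, and $\nabla F_j(\w)=\nabla\phi_j(\q_j)$. Since $\frac{1-\tau_j}{\tau_j}=\frac\theta{\theta'-\theta}$ and $\frac{1-\tau_j}{\tau_j}(\tilde\u_j-\q_j)=\q_j-\w$, expanding the definitions gives
\begin{align}\label{eq:identity}
F_j(\w)+\nabla F_j(\w)^T(\x'-\w)=\phi_j(\x')-V_{\phi_j}(\x',\q_j)-\frac\theta{\theta'-\theta}V_{\phi_j}(\tilde\u_j,\q_j).
\end{align}

The errors $\bxi_j=\v_j-\nabla F_j(\w)$ are independent and centered. If $\theta>0$, then~(\ref{eq:coco}) and the choice of $b_j$ give
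\begin{align}\label{eq:var1}
\eta\,\EB\|\bxi_j\|^2\le\frac\theta{\theta'-\theta}V_{\phi_j}(\tilde\u_j,\q_j).
\end{align}
If $\theta=0$, then $\tilde\u_j=\x$ and $d_{\phi_j}(\q_j,\x)^2\le4L_jV_{\phi_j}(\x',\q_j)+2L_j^2\|\x-\x'\|^2$. Hence
\begin{align}\label{eq:var2}
\eta\,\EB\|\bxi_j\|^2\le V_{\phi_j}(\x',\q_j)+\frac{L_j}2\|\x-\x'\|^2 .
\end{align}
When $L_j=0$, both bounds hold because $\bxi_j=\0$.

Let $h=\frac{\sigma_t}2\|\cdot-\a_t\|^2$, $\v=\v_1+\v_2$ and $\bxi=\bxi_1+\bxi_2$. The point $\w_+$ minimizes $\v^T\w'+h(\w')+\|\w'-\w\|^2/(2\eta)$ over $\w'\in\XM$. Thus
\[
\v^T(\w_+-\x')+h(\w_+)-h(\x')\le\frac{\|\w-\x'\|^2-\|\w_+-\x'\|^2-\|\w_+-\w\|^2}{2\eta}.
\]
Smoothness and $\eta(L_1\tau_1+L_2\tau_2)\le\frac12$ give
\[
\sum_jF_j(\w_+)\le\sum_j\big[F_j(\w)+\nabla F_j(\w)^T(\x'-\w)\big]+(\v-\bxi)^T(\w_+-\x')+\frac{\|\w_+-\w\|^2}{4\eta}.
\]
Also, $-\bxi^T(\w_+-\x')\le-\bxi^T(\w-\x')+\eta\|\bxi\|^2+\|\w_+-\w\|^2/(4\eta)$. Add these three inequalities, take expectations, and apply~(\ref{eq:identity})--(\ref{eq:var2}):
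\[
\eta\,\EB\big[(F_1+F_2+h)(\w_+)-\Phi(\x')\big]\le\tfrac12\|\w-\x'\|^2-\tfrac12\EB\|\w_+-\x'\|^2+\sum_{j:\,\theta=0}\frac{\eta L_j}2\|\x-\x'\|^2 .
\]

Now sum over all steps. A $j$-interval with $\theta=0$ has length at most $1/L_j$. So the last terms total at most $\|\x-\x'\|^2$, and they are absent if $S_0>0$. Let $\u(s)$ be the running average at time $s$. By Jensen's inequality, the sum of $\eta F_j(\w_+)$ over a $j$-interval is at least $\theta'\phi_j(\u(\theta'))-\theta\phi_j(\u(\theta))$. This telescopes for each $j$ separately. Likewise, the sum of $\eta h(\w_+)$ over all steps is at least $S_1h(\u(S_1))-S_0h(\x)$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:cost}
Let a call of Algorithm~\ref{alg:inner} have $k_j$ intervals for $\phi_j$, and let $B_j$ be the sum of $b_j$ over its steps.
\begin{enumerate}
\item[(a)] We have $B_j\le4n_jk_j$, so the call uses $O(n_jk_j)$ component gradients of $\phi_j$ on average. It makes at most $k_1+k_2+B_1+B_2$ steps.
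\item[(b)] If $S_1=128S_0>0$, then $k_j\le\max\{1,\lceil127\sqrt{L_jS_0/n_j}\,\rceil\}$. If moreover $k_1=1$ and $\nabla\phi_1(\x)$ is given, the call uses $O(\nu S_0)$ sample gradients on average.
\item[(c)] If $S_0=0$, then $k_j=O(\log\log(4n_j)+\sqrt{L_jS_1/n_j})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) An interval contributes $2L_j(\theta'-\theta)^2/\theta\le2n_j$ to $B_j$ if $\theta>0$, and $4L_j\theta'\le4$ otherwise. It also needs one full gradient of $\phi_j$. The number of steps is at most $k_1+k_2$ plus the sum of $2L_j\tau_j(\theta'-\theta)$ over all intervals of both partitions. Each of these terms is at most the contribution of its interval to $B_j$.

(b) Every interval but the last has length at least $\sqrt{n_jS_0/L_j}$. If $k_1=1$, then $B_1=2\cdot127^2\nu S_0$.

(c) We may assume $L_j>0$. Until $S_1$ is reached, the quantity $\zeta=L_j\theta/n_j$ equals $1/n_j$ after the first interval and then evolves by $\zeta\mapsto\zeta+\sqrt\zeta$. After $k$ further intervals it is at least $n_j^{-2^{-k}}$, which is at least $\frac12$ for $k=\lceil\log\log(4n_j)\rceil$. From then on, $\sqrt\zeta$ grows by $(1+\sqrt{1+\zeta^{-1/2}})^{-1}\ge\frac13$ per interval.
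\end{proof}

The optimality of $\x_t^\circ$ and the convexity of $\psi_t$ give, for $\x\in\XM$,
\begin{align}\label{eq:growth}
\Gamma_t(\x)\ge V_f(\x,\x_t^\circ)+\frac{\sigma_t}2\|\x-\x_t^\circ\|^2\ge\frac{\mu_t}2\|\x-\x_t^\circ\|^2 .
\end{align}
For $t\le J$, using~(\ref{eq:psi}) at $\x_t^\circ$ in the same argument gives, for $\x\in\XM$ and every $\y$,
\begin{align}\label{eq:growthr}
\LM_t(\x,\y)-\Phi_t^\circ\ge\frac{\rho_t}2\|\A\x+\B\y-\c-\r_t^\circ\|^2 .
\end{align}
These bounds show that passing to the next stage loses only a constant factor, regardless of $\nu$ and $\|\A\|$.

\begin{lemma}\label{lem:anchor}
For $0\le t<T$, we have $\Gamma_{t+1}(\x_{t+1})\le4\Gamma_t(\x_{t+1})+\|\bdelta_t\|^2/(2\sigma_t)$. If $t<J$, then $\y_{t+1}$ also minimizes $\LM_{t+1}(\x_{t+1},\cdot)$.
\end{lemma}
\begin{proof}
For $t<J$ we have
\begin{align}\label{eq:mult}
\bbeta_{t+1}+\rho_{t+1}\r_{t+1}=\bbeta_t+\rho_t\r_{t+1},
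\end{align}
so the second claim follows from Lemma~\ref{lem:psi}.

Write $\Gamma=\Gamma_t(\x_{t+1})$ and $\tilde\Phi(\x)=\Phi_{t+1}(\x)-\bdelta_t^T\x$. We first prove
\begin{align}\label{eq:double}
\tilde\Gamma:=\tilde\Phi(\x_{t+1})-\min_\XM\tilde\Phi\le2\Gamma .
\end{align}
Additive constants do not affect this, and we drop them. The new proximal term is then the old one plus $\frac{\sigma_t}2\|\x-\x_{t+1}\|^2$.

Suppose that $t<J$, and write $\r=\A\x+\B\y-\c$. Expanding the square shows that
\[
\tilde\Phi(\x)=\min_\y\Big\{\LM_t(\x,\y)+\frac{\sigma_t}2\|\x-\x_{t+1}\|^2-\frac{\rho_t}4\|\r-\r_{t+1}\|^2\Big\}.
\]
The choice $\y=\y_{t+1}$ gives $\tilde\Phi(\x_{t+1})\le\Phi_t^\circ+\Gamma$. For $\x\in\XM$, two applications of~(\ref{eq:growthr}) give
\[
\frac{\rho_t}4\|\r-\r_{t+1}\|^2\le\frac{\rho_t}2\|\r-\r_t^\circ\|^2+\frac{\rho_t}2\|\r_{t+1}-\r_t^\circ\|^2\le\LM_t(\x,\y)-\Phi_t^\circ+\Gamma .
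\]
So $\tilde\Phi\ge\Phi_t^\circ-\Gamma$ on $\XM$, which proves~(\ref{eq:double}).

Suppose that $t\ge J$. Then $\psi_{t+1}$ is the linearization of $\psi_t$ at $\x_{t+1}$, and $\psi_t$ is $(\mu_t/2)$-smooth. Hence $\tilde\Phi(\x_{t+1})=\Phi_t^\circ+\Gamma$ and $\tilde\Phi(\x)\ge\Phi_t(\x)-\frac{\mu_t}4\|\x-\x_{t+1}\|^2$. By~(\ref{eq:growth}), $\frac{\mu_t}4\|\x-\x_{t+1}\|^2\le\Gamma_t(\x)+\Gamma$ on $\XM$. Again~(\ref{eq:double}) follows.

It remains to add the linear term. The function $\tilde\Phi$ is $2\sigma_t$-strongly convex, so its minimizer $\tilde\x$ over $\XM$ satisfies $\|\x_{t+1}-\tilde\x\|^2\le\tilde\Gamma/\sigma_t$. For $\x\in\XM$,
\begin{align*}
\Phi_{t+1}(\x_{t+1})-\Phi_{t+1}(\x)&\le\tilde\Gamma-\sigma_t\|\x-\tilde\x\|^2+\|\bdelta_t\|\big(\|\x_{t+1}-\tilde\x\|+\|\x-\tilde\x\|\big)\\
&\le\tilde\Gamma+\|\bdelta_t\|\sqrt{\tilde\Gamma/\sigma_t}+\frac{\|\bdelta_t\|^2}{4\sigma_t}\le2\tilde\Gamma+\frac{\|\bdelta_t\|^2}{2\sigma_t}.\qedhere
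\end{align*}
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that the possibly random starting point of Algorithm~\ref{alg:outer} satisfies
\begin{align}\label{eq:start}
G_0\le\Delta,\qquad\rho_0\EB\|\r_0\|^2\le2\Delta,\qquad\sigma_0\EB\|\x_0-\a_0\|^2\le2\Delta .
\end{align}
Then the output is admissible, and
\begin{gather*}
\rms{R_1}\le8\sqrt{\sigma_0\Delta},\qquad\rms{R_2}\le8\sqrt{\Delta/\rho_0},\\
\rms{\hat\x-\a_0}\le5\sqrt{\Delta/\sigma_0},\qquad\rms{\hat\bbeta-\bbeta_0}\le5\sqrt{\rho_0\Delta}.
\end{gather*}
\end{lemma}
\begin{proof}
Admissibility follows from Lemma~\ref{lem:psi} at stage $J$.

\emph{Decay of the gap.} Condition on the start of stage $t$, and apply Lemma~\ref{lem:inner} with $\x'=\x_t^\circ$. Together with~(\ref{eq:growth}), this gives $\EB\,\Gamma_t(\x_{t+1})\le G_t/64$. In a long stage $\bdelta_t=\0$. In a short stage,~(\ref{eq:coco}) and~(\ref{eq:growth}) give $d_f(\x_{t+1},\x_t)^2\le4\nu[\Gamma_t(\x_{t+1})+\Gamma_t(\x_t)]$. In both cases,
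\begin{align}\label{eq:delta}
\EB\|\bdelta_t\|^2\le\frac{\sigma_t}{64\nu}\cdot8\nu G_t=\frac{\sigma_tG_t}8 .
\end{align}
Lemma~\ref{lem:anchor} now gives $G_{t+1}\le G_t/16+G_t/16$. Therefore
\begin{align}\label{eq:decay}
G_t\le8^{-t}\Delta,\qquad\sqrt{\sigma_tG_t}\le2^{-t}\sqrt{\sigma_0\Delta},\qquad\sqrt{G_t/\rho_t}\le2^{-t}\sqrt{\Delta/\rho_0}.
\end{align}

\emph{Movement.} We claim that
\begin{align}\label{eq:move}
\rms{\x_{t+1}-\x_t}\le2\sqrt{G_t/\mu_t}\quad(t\le T),\qquad\rms{\r_{t+1}-\r_t}\le2\sqrt{G_t/\rho_t}\quad(t\le J).
\end{align}
For the first bound with $t<T$, compare both points with $\x_t^\circ$ by~(\ref{eq:growth}), and use $\sqrt2(1+\frac18)\le2$. For the second, note that $\r_t$ is the residual of a minimizer of $\LM_t(\x_t,\cdot)$, by definition if $t=0$ and by Lemma~\ref{lem:anchor} otherwise. So we can compare $\r_t$ and $\r_{t+1}$ with $\r_t^\circ$ by~(\ref{eq:growthr}).

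For $t=T$, the function $\Phi_T$ is $2\sigma_T$-smooth, and $\hat\x$ is an exact projected gradient step on it with step size $1/(2\sigma_T)$. Hence
\begin{align}\label{eq:last}
\sigma_T\|\hat\x-\x_T\|^2\le\Gamma_T(\x_T).
\end{align}
Since $\mu_T\le2\sigma_T$, the claim follows.

\emph{Dual residual.} The vector $\v=2\sigma_T(\x_T-\hat\x)-\nabla\Phi_T(\x_T)$ lies in $N_\XM(\hat\x)$, and
\[
\nabla f(\hat\x)+\A^T\hat\bbeta+\v=[\nabla\Phi_T(\hat\x)+\v]-\e_T-\sigma_T(\hat\x-\a_T).
\]
We bound the three terms in $\rms{\cdot}$. The map $\x\mapsto\x-\nabla\Phi_T(\x)/(2\sigma_T)$ is nonexpansive, so $\|\nabla\Phi_T(\hat\x)+\v\|\le2\sigma_T\|\hat\x-\x_T\|$. By~(\ref{eq:last}),~(\ref{eq:decay}) and $T\ge1$, the first term is at most $\sqrt{\sigma_0\Delta}$. By~(\ref{eq:delta}) and~(\ref{eq:decay}), the second is at most $\sum_t\rms{\bdelta_t}\le\sqrt{\sigma_0\Delta}$. Since $\sigma_{t+1}(\x_{t+1}-\a_{t+1})=\sigma_t(\x_{t+1}-\a_t)$, we have
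\[
\sigma_T(\hat\x-\a_T)=\sigma_0(\x_0-\a_0)+\sum_{t=0}^T\sigma_t(\x_{t+1}-\x_t).
\]
By~(\ref{eq:start}),~(\ref{eq:move}) and~(\ref{eq:decay}), the third term is at most $(\sqrt2+4)\sqrt{\sigma_0\Delta}$. The total is below $8\sqrt{\sigma_0\Delta}$.

\emph{Primal residual.} We have
\[
\A\hat\x+\B\hat\y-\c=\r_0+\sum_{t=0}^J(\r_{t+1}-\r_t)+\sum_{t=J+1}^T\A(\x_{t+1}-\x_t).
\]
For $t>J$ we have $\|\A\|^2\le\mu_t/\rho_t$. By~(\ref{eq:move}), the term of index $t$ in either sum is at most $2\sqrt{G_t/\rho_t}$ in $\rms{\cdot}$. Hence $\rms{R_2}\le(\sqrt2+4)\sqrt{\Delta/\rho_0}$.

\emph{Distances.} We have $\hat\x-\a_0=\x_0-\a_0+\sum_{t\le T}(\x_{t+1}-\x_t)$. By~(\ref{eq:mult}), also $\hat\bbeta-\bbeta_0=\rho_0\r_0+\sum_{t\le J}\rho_t(\r_{t+1}-\r_t)$. The terms of index $t$ are at most $2\cdot4^{-t}\sqrt{\Delta/\sigma_0}$ and $2\cdot4^{-t}\sqrt{\rho_0\Delta}$, respectively. Since $\sqrt2+\frac83\le5$, the last two bounds follow.
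\end{proof}

\begin{lemma}\label{lem:total}
On average, Algorithm~\ref{alg:outer} uses $O(1+\|\A\|\sqrt{\rho_0/\mu_0})$ ADMM steps and $O(n+\sqrt{n\nu/\sigma_0})$ sample gradients. If $\mu>0$, the latter number is also $O((n+\sqrt{n\nu/\mu})\log(2+\mu/\sigma_0))$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:cost} with $S_0=1/\mu_t$. A stage $t\le J$ uses $O(1+\|\A\|\sqrt{\rho_t/\mu_t})$ ADMM steps. The second term decreases by a factor of at least $\sqrt2$ per stage, and it exceeds $1/\sqrt2$ for $t<J$. Stages after $J$ use only the stored vector $\A^T\hat\bbeta$. This proves the first bound.

Computing $\z_0$ costs $n$ sample gradients. A short stage has $k_1=1$, so it costs $O(\nu/\sigma_t)$, including the update of $\z_t$. These bounds halve from stage to stage, and the first is $O(n)$. A long stage costs $O(n+\sqrt{n\nu/\mu_t})$. This is $O(\sqrt{n\nu/\sigma_t})$, because $n<127^2\nu/\sigma_t$. Summing proves the second bound.

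Now let $\mu>0$. There are $O(\log(2+\mu/\sigma_0))$ long stages with $\sigma_t<\mu$, each of cost $O(n+\sqrt{n\nu/\mu})$. The other long stages cost $O(\sqrt{n\nu/\mu})$ in total.
\end{proof}

By Lemma~\ref{lem:cost}(a), the same sums bound the number of projections, up to an additional $O(T)$. For $\mu=0$ this is absorbed, since $T=O(\log(2+\nu/\sigma_0)+\log(2+\|\A\|^2\rho_0/\sigma_0))$.

\section{Proof of Theorem~\ref{thm:dist}}
\begin{proof}
Put $P_*=P(\x_*,\y_*)$. Choosing $\y=\y_*$ gives $\Phi_0(\x_*)\le P_*+\eps'/2$. By Lemma~\ref{lem:inner} with $\x'=\x_*$,
\[
\EB\,\Phi_0(\x_0)\le\Phi_0(\x_*)+\sigma_0D^2/2\le P_*+\eps' .
\]
For $\x\in\XM$ and $\r=\A\x+\B\y-\c$, the KKT conditions give $P(\x,\y)\ge P_*-\gamma\|\r\|\ge P_*-\eps'-\frac{\rho_0}4\|\r\|^2$. Hence
\[
\LM_0(\x,\y)\ge P_*-\eps'+\frac{\rho_0}4\|\r\|^2+\frac{\sigma_0}2\|\x-\a_0\|^2 .
\]
The two displays imply~(\ref{eq:start}) with $\Delta=4\eps'$. Lemma~\ref{lem:main} then gives
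\[
\rms{R_1}\le16\eps'/D,\qquad\rms{R_2}\le16\eps'/\gamma,\qquad\rms{\hat\x-\x_*}\le11D,\qquad\rms{\hat\bbeta}\le10\gamma .
\]
By~(\ref{eq:kktgap}) and the Cauchy--Schwarz inequality, $\EB[P(\hat\x,\hat\y)-P_*+\gamma R_2]\le16(11+10+1)\eps'=\eps$.

By Lemma~\ref{lem:cost}(a) and~(c), computing $\x_0$ costs $O(n\log\log(4n)+\sqrt{n\nu/\sigma_0})$ sample gradients and $O(1+\|\A\|\sqrt{\rho_0/\sigma_0})$ ADMM steps. Add the costs in Lemma~\ref{lem:total}, and substitute $1/\sigma_0=D^2/\eps'$ and $\sqrt{\rho_0/\sigma_0}=D\gamma/\eps'$.
\end{proof}

\section{Proof of Theorems~\ref{thm:gap} and~\ref{thm:strong}}
\begin{proof}
Feasibility and $\a_0=\x_0$ give $\Phi_0(\x_0)\le P(\x_0,\y_0)$. For $\x\in\XM$ and every $\y$, the hypothesis gives
\[
\LM_0(\x,\y)\ge P(\x_0,\y_0)-\Delta+\frac{\rho_0}2\|\A\x+\B\y-\c\|^2 .
\]
So~(\ref{eq:start}) holds. Since $8\sqrt{\sigma_0\Delta}=\eps_1$ and $8\sqrt{\Delta/\rho_0}=\eps_2$, Lemma~\ref{lem:main} gives the residual bounds. The costs follow from Lemma~\ref{lem:total}, using $\mu_0=\sigma_0$ for Theorem~\ref{thm:gap} and $\mu_0\ge\mu$ for Theorem~\ref{thm:strong}.
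\end{proof}

\section{Lemmas for the Proof of Theorem~\ref{thm:lower}}
The auxiliary notation of the last two sections is independent of the algorithm above. Fix an integer $K\ge1$ and numbers $h,R>0$, and put $\omega=h/(4K)$. Let $\v_0$ be a known unit vector in $\RB^p$. Let $\v_1,\dots,\v_K$ be a uniformly random orthonormal system in $\v_0^\perp$, and write $x^{(j)}=\v_j^T\x$.

For $1\le j\le K$, \emph{link} $j$ is the constraint $x^{(j-1)}-x^{(j)}\le\omega$. It has an \emph{owner} $o_j$, chosen independently of the vectors, and no index owns both an odd and an even link. Let $\CM_i$ be the set of points of norm at most $R$ that satisfy all links owned by $i$. Note that $\0\in\CM_i$.

\begin{lemma}\label{lem:chain}
Put $t_0=(h-x^{(0)})_+$ and $t_j=(x^{(j-1)}-x^{(j)}-\omega)_+$ for $1\le j\le K$. Then $\sum_{j\ge1}t_j^2\le2\sum_i\dist(\x,\CM_i)^2$. If $x^{(K)}\le\omega$, then $\sum_{j\ge0}t_j\ge h/2$.
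\end{lemma}
\begin{proof}
If $o_j=i$, then $t_j\le|(\v_{j-1}-\v_j)^T(\x-\pi_{\CM_i}(\x))|$. The vectors $\v_{j-1}-\v_j$ of one owner are orthogonal and have squared norm $2$. This proves the first claim. For the second, telescoping gives $\sum_{j\ge0}t_j\ge h-(K+1)\omega\ge h/2$.
\end{proof}

Consider a deterministic algorithm that makes $N$ queries $(i,\x)$, receives $\pi_{\CM_i}(\x)$ for each, and outputs $\hat\x$. Its \emph{ideal run} keeps a level $k$, initially $0$. On a query $(i,\x)$, the level first increases by one if $k<K$ and $i=o_{k+1}$. The answer is then the projection of $\x$ onto the set defined like $\CM_i$, but using only the links $j\le k$.

\begin{lemma}\label{lem:hide}
With probability at least $1-4(N+1)KR^2/(\omega^2(p-K))$, both of the following hold. The real and ideal runs coincide. If the final level is below $K$ and $\|\hat\x\|\le2R$, then $\hat x^{(K)}\le\omega$.
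\end{lemma}
\begin{proof}
Fix the owners. In the ideal run, the event that the level equals $k$ after a given query is determined by $\v_0,\dots,\v_k$. On that event, so are the answer $\u$ and, after the last query, the output. Given these vectors, each $\v_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $p-K$. Since $\|\u\|\le R$, Chebyshev's inequality bounds the conditional probability of $|u^{(j)}|>\omega/2$ by $4R^2/(\omega^2(p-K))$. If $k<K$, the same bound holds for the event that $\|\hat\x\|\le2R$ and $|\hat x^{(K)}|>\omega$. Take a union bound.

Outside these events, an ideal answer $\u$ to a query $(i,\x)$ at level $k$ satisfies every link $j\ge k+2$. Moreover, $i$ does not own link $k+1$. This is clear if the query did not raise the level, and it follows from parity if it did. So $\u\in\CM_i$. Being the projection onto a superset of $\CM_i$, it equals $\pi_{\CM_i}(\x)$.
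\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
In each part we give a distribution of instances on which every deterministic algorithm with too few queries fails with probability above $1/4$. Averaging over the random seed extends this to randomized algorithms. We take $p$ so large that the exceptional probability in Lemma~\ref{lem:hide} is at most $1/8$. All starting points are zero.

\emph{Part (a).} Take $\XM=\RB^p$, $g=0$, $\B=-\I$, $\c=\0$ and any $\A$. An admissible triple then has $\bbeta=\0$ and $R_1=\|\nabla f(\x)\|$.

We first prove $N>n/4$. Let $H=\sqrt{2\nu\Delta}$ for the gap class and $H=\nu D$ for the distance class, so that $H>\eps_1$. Choose an index $i_0$ and a sign $\chi$ uniformly, and put
\[
f_i(\x)=\frac\nu2\|\x\|^2-\chi nHx^{(0)}\,{\bf 1}[i=i_0].
\]
This instance lies in the class. With probability at least $3/4$, an algorithm with $N\le n/4$ never queries $i_0$. Its output is then the same for both signs, and $R_1\ge H$ for at least one of them. So it fails with probability at least $3/8$.

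Now use the chain with $R=1$ and $h=1/\sqrt{K+1}$. Fix two disjoint sets of $n'=\lfloor n/2\rfloor\ge n/3$ indices. Draw the owners independently and uniformly, from the first set for odd links and from the second for even links. Put
\[
f_i(\x)=\frac12\dist(\x,\CM_i)^2+\frac{(h-x^{(0)})^2}{2nK}.
\]
These functions are convex and $2$-smooth, and one projection query determines a value and a gradient. They all vanish at the unit vector $\x_*=h\sum_{j=0}^K\v_j$, and $f(\0)\le1/(2nK^2)$.

If $\|\x\|\le2$ and $x^{(K)}\le\omega$, then Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality give
\[
nf(\x)\ge\frac{t_0^2}{2K}+\frac14\sum_{j\ge1}t_j^2\ge\frac{(h/2)^2}{6K}\ge\frac1{48K^2}.
\]
By convexity, $\|\nabla f(\x)\|\ge f(\x)/\|\x-\x_*\|\ge1/(144nK^2)$. If $\|\x\|>2$, then likewise $\|\nabla f(\x)\|\ge(\|\x\|-1)^2/(2\|\x\|+2)\ge1/6$.

Extend the ideal run by querying all indices cyclically, so that it eventually reaches level $K$. Condition on the vectors and on $o_1,\dots,o_{j-1}$. This fixes the run until it reaches level $j-1$, and also the sequence of indices queried while it stays there. With conditional probability at least $1/2$, the first $\lfloor n'/2\rfloor$ of these indices miss $o_j$, and then leaving level $j-1$ takes more than $n/6$ queries. The number of such levels therefore stochastically dominates a binomial variable with parameters $K$ and $1/2$. It is at least $K/2$ with probability at least $1/2$.

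Hence, if $N\le nK/12$, the final level is below $K$ with probability at least $1/2$. By Lemma~\ref{lem:hide}, $\|\nabla f(\hat\x)\|\ge1/(144nK^2)$ with probability at least $3/8$.

Finally, replace $f_i(\x)$ by $\frac12\nu\ell^2f_i(\x/\ell)$. The components become $\nu$-smooth, a minimizer has norm $\ell$, and the initial gap is at most $\nu\ell^2/(4nK^2)$. The gradient bound becomes $\nu\ell/(288nK^2)$. For the gap class and the distance class, respectively, choose
\[
K=\Big\lfloor\frac{\sqrt{\nu\Delta/n}}{150\eps_1}\Big\rfloor,\quad\ell=2K\sqrt{n\Delta/\nu},
\qquad\text{and}\qquad
K=\Big\lfloor\sqrt{\frac{\nu D}{300n\eps_1}}\Big\rfloor,\quad\ell=D .
\]
If $K\ge1$, the instance lies in the class and the gradient bound exceeds $\eps_1$, so $N>nK/12$. Together with $N>n/4$, this gives $N>n(K+1)/16$ for every $K\ge0$, which proves (a).

\emph{Part (b).} Rescaling $\x$ preserves $\|\A\|/\eps_1$ and $\|\A\|D$, and our $f$ will be linear. So we may assume $\|\A\|=\sqrt2$. Let index $1$ own the odd links and index $2$ the even links. Put
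\[
h=3\eps_2\sqrt K,\qquad H=15\eps_1\sqrt K,\qquad M=2h+2K\eps_2,\qquad R=2M\sqrt{K+1}+\eps_2 .
\]
Take $\A=[\I;\I]$, $\B=-\I$, $\c=\0$, $\XM=\{\x:x^{(0)}\le h\}$ and $f_i(\x)=-Hx^{(0)}$ for all $i$. Let $g$ be the indicator function of $\CM_1\times\CM_2$. The zero pair is feasible, and the duality gap at zero is $Hh=45K\eps_1\eps_2$. There is a KKT point with $\bbeta_*=\0$ and $\x_*=h\sum_{j=0}^K\v_j$, and $\|\x_*\|\le5K\eps_2$.

A $\y$-update consists of two projection queries. If $N<K/2$, the final level is therefore below $K$. Suppose that the event of Lemma~\ref{lem:hide} holds, and that the output $(\x,(\y_1,\y_2),(\bbeta_1,\bbeta_2))$ is admissible with $R_2\le\eps_2$. We show that $R_1>\eps_1$.

We have $\y_i\in\CM_i$, $\bbeta_i\in N_{\CM_i}(\y_i)$ and $\sum_i\|\x-\y_i\|^2\le\eps_2^2$. Thus $\|\x\|\le R+\eps_2\le2R$, and so $x^{(K)}\le\omega$. If $x^{(0)}=h$, Lemma~\ref{lem:chain} would give $\frac94\eps_2^2=h^2/(4K)\le\sum_{j\ge1}t_j^2\le2\eps_2^2$, which is false. So $\x$ is interior to $\XM$, and $R_1=\|\bbeta_1+\bbeta_2-H\v_0\|$.

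Let $\p=\sum_{j=0}^K(M+2j\eps_2)\v_j$. Then $\|\p\|\le R-\eps_2$, and the ball of radius $\eps_2$ around $\p$ lies in both sets $\CM_i$. In particular $\p+\y_i-\x\in\CM_i$, which gives $\bbeta_i^T(\x-\p)\ge0$. Hence
\[
R_1\|\x-\p\|\ge H(M-x^{(0)})\ge HM/2 .
\]
Since $\|\x-\p\|\le2R\le7M\sqrt K$, we obtain $R_1\ge H/(14\sqrt K)>\eps_1$.

Thus $N\ge K/2$. Choose $K=\lfloor\Delta/(45\eps_1\eps_2)\rfloor$ for the gap class and $K=\lfloor D/(5\eps_2)\rfloor$ for the distance class. The bound $N\ge K/2$ is trivial if $K=0$, so (b) follows.
\end{proof}

\end{document}
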